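# Exact Errors of Count Regressions with Sub-Weibull Covariates and Infinite Fisher Information

Claude

*Autonomous unpublished manuscript*

*Abstract:* If the linear predictor of a count regression has a Weibull tail of index $\theta<1$, the response has no moment of any positive order, and the Fisher information of the Poisson model is infinite. We determine the error of the maximum likelihood estimator in this situation, with its exact constant. For Poisson and negative binomial regressions with isotropic sub-Weibull designs and $(\log n)^b\le p=o(n)$, the squared $\ell_2$-error is asymptotic to the solution $\tau$ of $\mathrm E[\tau W/(1+\tau W)]=p/n$, where $W$ is the information in one response about its linear predictor. No moment of $W$ is assumed. We prove that no estimator has a smaller local minimax error, so $\tau$ takes the place of the Cramér–Rao bound. For Poisson regressions with Weibull-tailed covariates, $\tau=\exp\{-(c+o(1))\log^{1/\theta}(n/p)\}$, which is smaller than every power of $p/n$, and Wald intervals are valid for every contrast up to dimensions $p=n^{1-o(1)}$. For Gaussian designs, we find the signal strength at which the classical information formula breaks down.

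## 1 Introduction

Much of applied statistics rests on one approximation: the covariance of a maximum likelihood estimator (MLE) is the inverse of the Fisher information. In a generalized linear model with covariates $X\in\mathbb R^p$, it reads
$$\|\hat\beta-\beta^*\|^2\approx \operatorname{tr}\big(n\,\mathrm E[WXX^\top]\big)^{-1},\tag{1}$$
where $W$ is the information that one response carries about its linear predictor. For Poisson counts, $W=e^{X^\top\beta^*}$. The exponential link makes (1) very sensitive to the tails of $X$. The covariates may have moments of all orders while $\mathrm EW=\infty$, and then (1) says nothing about the error.

Zhang and Wei (2022) studied count regressions of increasing dimension with sub-Weibull covariates of index $\theta<1$. Their Theorem 3 bounds the error of the negative binomial MLE by $\sqrt{p/n}$ times logarithmic factors, using a deterministic inequality of Kuchibhotla (2018). It assumes sub-exponential responses and bounded conditional means, which excludes a heavy tail in the direction of $\beta^*$. It also needs the product of the error and $\max_i\|X_i\|$ to be small, and for an isotropic design this forces $p^2\lesssim n$. We ask what the error really is when the heavy tails reach the response, and whether the MLE remains optimal.

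Likelihood theory in increasing dimension goes back to Haberman (1977) and Portnoy (1988). Ostrovskii and Bach (2021) gave finite-sample bounds by self-concordance, and Chardon, Lerasle and Mourtada (2024) gave bounds for logistic regression that are sharp up to constants. The closest recent work is Lerasle and Roche (2026). It analyses the Poisson MLE under a Gaussian design and identifies, up to constants, the sample size needed for its existence. Exact limits for proportional $p$ and $n$ have been developed along the lines of Sur and Candès (2019). For linear models with elliptical covariates of infinite variance, Adomaityte et al. (2024) found faster polynomial rates by the replica method. We know of no earlier result that determines the error of a count regression of growing dimension with infinite information.

Our results are as follows.

(i) We prove a finite-sample linear expansion of the MLE for dimensions up to a constant fraction of $n$. It needs no upper bound on the conditional means (Theorem 1).

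(ii) We show that $\|\hat\beta-\beta^*\|^2/\tau\to1$ in probability, where $\tau$ solves a scalar equation that makes sense for every law of $W$ (Theorem 2).

(iii) We prove a matching local minimax lower bound, with the same constant, for all estimators (Theorem 3).

(iv) We evaluate $\tau$ for Weibull, exponential and Gaussian tails. For a fixed dispersion, we replace the bound of Zhang and Wei by an asymptotic equality (Corollaries 1–3).

(v) We show that $p\tau\to0$ suffices for the normality of every contrast, in place of the familiar condition $p^2/n\to0$, and we identify the variance (Theorem 4).

All proofs are in the Appendix.

## 2 Exact Errors without Finite Information

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_m=(\mathrm E|\xi|^m)^{1/m}$. The sub-Weibull norm is $\|\xi\|_{\psi_\theta}=\inf\{c>0:\mathrm Ee^{|\xi/c|^\theta}\le2\}$.

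### 2.1 Properties of the count likelihood

We observe $(X_i,O_i,Y_i)$, $1\le i\le n$, where $O_i$ is an offset that may be zero. Given the design $\{(X_i,O_i)\}$, the $Y_i$ are independent negative binomial variables with
$$\mathrm EY_i=\mu_i=\exp(O_i+X_i^\top\beta^*),\qquad \operatorname{Var}Y_i=\mu_i+\mu_i^2/k .$$
The size $k\in(0,\infty]$ is known, and $k=\infty$ is the Poisson model. Put
$$w_i=\frac{\mu_i}{1+\mu_i/k},\qquad r_i=\frac{Y_i-\mu_i}{1+\mu_i/k},\qquad H=\sum_{i=1}^nw_iX_iX_i^\top,\qquad S=\sum_{i=1}^nr_iX_i .$$
Thus $S$ is the score and $H$ is the information given the design. We write $w_i(\beta)$, $H(\beta)$ and $S(\beta)$ for the same quantities at another parameter. Let
$$h_{ij}=X_i^\top H^{-1}X_j,\qquad h_i=h_{ii},\qquad h=\max_ih_i .$$

In this subsection the design is fixed. Let $\ell_i(z)$ be the negative log-likelihood of $Y_i$ at the mean $\mu_ie^z$, and let $V_i=1+r_i/k$.

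**Lemma 1.**

(a) $\ell_i'(0)=-r_i$, $\ell_i''(0)=w_iV_i>0$ and $|\ell_i'''|\le\ell_i''$.

(b) $\mathrm Er_i=0$, $\operatorname{Var}r_i=w_i$, and $|\log\mathrm Ee^{sr_i}|\le2w_i|s|^2$ for complex $|s|\le1/4$. Hence the $m$-th cumulant of $r_i$ is at most $C_mw_i$ in absolute value.

(c) If $k\ge\kappa>0$, then $\mathrm EV_i^8\le C$, $w_i^2\,\mathrm P(V_i<1/2)\le C$, and $\mathrm P(V_i\le v)\le(ev)^\kappa$ for $0<v<1/e$. Here $C$ depends only on $\kappa$.

**Theorem 1 (Finite-sample expansion).** *Suppose that, for some $K\ge1$ and $\kappa\in(0,1)$,*
$$\Big\|\sum_{i}X_iX_i^\top\Big\|\le Kn,\qquad \min_{\|u\|=1}\#\{i:|X_i^\top u|\ge\kappa,\ w_i\ge\kappa\}\ge\kappa n.\tag{2}$$
*There are $c,C>0$, depending only on $K$ and $\kappa$, with the following property. If $h\le c$ and $1\le t\le cn/(ph)$, then with probability at least $1-C/t-e^{-cn}$ the MLE exists, is unique, and satisfies*
$$\|\hat\beta-\beta^*-H^{-1}S\|^2\le Ct\,\frac pn\,h .$$

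**Remark 1.** Condition (2) gives $H\succeq\kappa^4nI$, so $h\le\max_i\|X_i\|^2/(\kappa^4n)$. When $\max_i\|X_i\|^2\lesssim p$, the theorem therefore applies up to $p$ proportional to $n$. The remainder scales with $h$, which can be far smaller than $p/n$. This is what makes the expansion useful at very fast rates.

### 2.2 Effective noise level and effective information

From now on the observations are i.i.d., and $(X,W)$ denotes a copy of $(X_i,w_i)$. The quantities $p$, $k$, $\beta^*$ and the law of the design may all depend on $n$.

**Definition 1.** For $p<n$, the *effective noise level* $\tau$ and the *effective information* $J$ are defined by
$$\mathrm E\,\frac{\tau W}{1+\tau W}=\frac pn,\qquad J=n\,\mathrm E\,\frac{XX^\top}{\tau+1/W}.\tag{3}$$
We put $\pi=\tau W/(1+\tau W)$, $\omega=\pi(1-\pi)$ and $L=\log(n/p)$.

The first expectation in (3) increases continuously from $0$ to $1$ with $\tau$, so the solution is unique. The matrix $J$ has a simple meaning. A response measures its linear predictor with variance $1/W$. When one coefficient is estimated, the uncertainty about all the others adds a variance $\tau$. So an observation can never have a weight above $1/\tau$, however large its count is.

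We use the following conditions, in which $\theta,K,\kappa>0$ and $a\ge0$ do not depend on $n$.

- **(C.1)** $\mathrm EXX^\top=I$, and $\|X^\top MX-\operatorname{tr}M\|_{\psi_{\theta/2}}\le K\|M\|_F$ for every symmetric $M$.
- **(C.2)** $\mathrm P(|X^\top u|\ge\kappa,\ W\ge\kappa)\ge2\kappa$ for every unit vector $u$.
- **(C.3)** $n\,\mathrm E[\omega XX^\top]\succeq\kappa pL^{-a}I$.
- **(C.4)** $p/n\to0$ and $p\ge(\log n)^b$, where $b=20(a+1+2/\theta)$.

By (C.1) with $M=uu^\top$, the marginals of $X$ are sub-Weibull. By (C.2), $k\ge\kappa$ and $p/n\ge2\kappa^2\tau/(1+\kappa\tau)$. Hence
$$\tau=O(p/n).\tag{4}$$

Suppose that there is no offset and that $k$ is bounded away from zero. Then (C.1) and the Paley–Zygmund inequality give (C.2) whenever $\|\beta^*\|$ is bounded. If $X$ is symmetric, they give it for every $\beta^*$.

Condition (C.3) says that the design is not degenerate when weighted by $\omega$. Some such condition is needed: if a covariate vanishes whenever $W$ is large, the large counts carry no information on its coefficient. The condition is automatic for smooth product designs, whether $\beta^*$ is sparse or dense.

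**Proposition 1.** *Let $X=Z$ or $X=(1,Z)$, with no offset. Let the coordinates of $Z$ be i.i.d. with mean zero, variance one and a fixed density $e^{-\Psi}$. Suppose that $\Psi$ is locally Lipschitz and that, almost everywhere,*
$$|\Psi'(x)|\le K(1+|x|)^K,\qquad x\Psi'(x)\ge|x|^\theta/K\quad\text{for }|x|\ge K .$$
*Assume that $p/n\to0$, that (C.2) holds, that the intercept is bounded, and that $\|\beta^*\|\le L^K$. Then (C.1) and (C.3) hold for large $n$, with suitable constants and a possibly smaller $\theta$.*

This covers the Gaussian and Laplace laws, and the heavy-tailed densities proportional to $\exp\{-(1+x^2/\sigma^2)^{\theta/2}\}$ for every $\theta>0$.

The next result describes the random matrix $H$, whose expectation may be infinite.

**Proposition 2.** *Under (C.1)–(C.4), $H$ is invertible with probability tending to one, and*
$$\operatorname{tr}H^{-1}=(1+o_P(1))\,\tau,\qquad \|H^{-1}\|_F^2=O_P(\tau^2L^a/p),\qquad h\le(1+o_P(1))\,\tau .$$
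*Moreover, $u^\top H^{-1}u\,/\,u^\top J^{-1}u\to1$ in probability for every deterministic sequence $u\neq0$.*

**Remark 2.** The equation for $\tau$ is the equation of Marchenko and Pastur (1967) for weighted sample covariance matrices, evaluated at zero. For proportional dimensions and weights independent of the design, see El Karoui (2010). The leave-one-out identities in our proof are standard; see Yaskov (2015) and Mourtada (2022). Here the weights depend on $X$ and $p/n\to0$, so $H^{-1}$ can be governed by a vanishing fraction of extreme observations.

### 2.3 Main results: the exact error and its optimality

**Theorem 2 (Exact error).** *Under (C.1)–(C.4), the MLE exists with probability tending to one, and*
$$\frac{\|\hat\beta-\beta^*\|^2}{\tau}\longrightarrow1\quad\text{in probability}.$$

**Theorem 3 (Local minimax optimality).** *Assume (C.1)–(C.4) at $\beta^*$, and let $\mathcal B=\{\beta:\|\beta-\beta^*\|^2\le\tau L^{a+1}\}$. For every $\varepsilon\in(0,1)$ and every sequence of estimators $\tilde\beta$,*
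$$\sup_{\beta\in\mathcal B}\mathrm P_\beta\big(\|\tilde\beta-\beta\|^2>(1-\varepsilon)\tau\big)\longrightarrow1 .\tag{5}$$
*The MLE satisfies*
$$\sup_{\beta\in\mathcal B}\mathrm P_\beta\big(\|\hat\beta-\beta\|^2>(1+\varepsilon)\tau\big)\longrightarrow0 ,\tag{6}$$
*where the error is taken to be infinite if the MLE does not exist.*

The estimators in (5) may use $\beta^*$, $k$ and the law of the design.

**Remark 3.** Theorem 2 holds along every sequence of models, so it is uniform. Fix $\varepsilon>0$ and the constants in (C.1)–(C.3). There is $c>0$ such that, whenever $(\log n)^b\le p\le cn$, the squared error lies between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$ with probability at least $1-\varepsilon$.

**Remark 4.** By (3), always $\tau\ge p/(n\mathrm EW)\ge p/(nk)$. If the law of $W$ is fixed and integrable, monotone convergence gives $\tau\sim p/(n\mathrm EW)$, the classical rate. The same equation (3) covers every sequence $k=k_n$ between a fixed dispersion and the Poisson model.

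## 3 Statistical Applications of the Exact Error

### 3.1 Negative binomial regressions with a fixed dispersion

For fixed $k<\infty$ the weights are bounded, although the responses may have no moments. In this case Theorem 1 suffices, and neither (C.1) nor (C.3) is needed.

**Corollary 1.** *Fix $k<\infty$ and $q>4$. Suppose that $\mathrm EXX^\top=I$, that $\sup_{\|u\|=1}\|X^\top u\|_q\le K$, and that (C.2) holds. If $p\to\infty$, $p/n\to0$ and $\max_i\|X_i\|^2=o_P(n)$, then*
$$\|\hat\beta-\beta^*\|^2=(1+o_P(1))\operatorname{tr}\big(n\,\mathrm E[WXX^\top]\big)^{-1}.$$

Compared with Theorem 3 of Zhang and Wei (2022), there is no logarithmic factor and no bound on the conditional means. For independent standardized sub-Weibull coordinates, the range $p^2\lesssim n$ is enlarged to $p=o(n)$.

### 3.2 Poisson regressions

**Corollary 2 (Weibull tails).** *Let $k=\infty$. Take the design of Proposition 1 with $\Psi(x)\sim(|x|/\sigma)^\theta$ as $|x|\to\infty$. Let $\beta^*$ have finitely many non-zero entries, which do not depend on $n$, and let $\beta_{\max}>0$ be the largest absolute slope. Suppose that $p/n\to0$ and that $p$ exceeds a sufficiently large power of $\log n$. Then Theorems 2 and 3 hold, with*
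$$\tau=\begin{cases}(1+o(1))\,p/(n\,\mathrm Ee^{X^\top\beta^*}),&\theta>1,\\[2pt] (p/n)^{\max(1,\,\sigma\beta_{\max})+o(1)},&\theta=1,\\[2pt] \exp\{-(1+o(1))\,\sigma\beta_{\max}\log^{1/\theta}(n/p)\},&\theta<1.\end{cases}$$

So a single active heavy-tailed covariate speeds up the estimation of all $p$ coefficients. This gain uses the Poisson variance at very large means. By Remark 4, any fixed overdispersion restores the rate $p/n$.

Formula (1) can also fail when the information is finite.

**Corollary 3 (Gaussian designs).** *Let $k=\infty$ and $X\sim N(0,I)$, with no offset. Let $B=\|\beta^*\|\in[1,L^K]$, and let $p$ be as in Corollary 2. The ratio of the two sides of (1) tends to one in probability if and only if*
$$\frac{\log(n/p)-B^2/2}{B}\longrightarrow+\infty .$$
*If $B=\gamma\sqrt{2\log(n/p)}$ for a fixed $\gamma>1$, then $\tau=(p/n)^{2\gamma+o(1)}$, whereas (1) predicts the smaller value $(p/n)^{1+\gamma^2}$.*

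### 3.3 Confidence intervals in nearly linear dimension

**Theorem 4 (Normality of every contrast).** *Assume (C.1)–(C.4) and $p\tau\to0$. For every deterministic sequence $u\ne0$, both*
$$\frac{u^\top(\hat\beta-\beta^*)}{\sqrt{u^\top J^{-1}u}}\qquad\text{and}\qquad\frac{u^\top(\hat\beta-\beta^*)}{\sqrt{u^\top H(\hat\beta)^{-1}u}}$$
*converge in distribution to $N(0,1)$.*

The second statistic is the usual Wald statistic, so a user does not need to know $\tau$ or $\theta$. When $\tau\asymp p/n$, the condition $p\tau\to0$ is the classical $p^2/n\to0$. In Corollary 2 with $\theta<1$, it holds as soon as
$$p\le n\exp\{-C(\log n)^\theta\}\qquad\text{for some }C>(\sigma\beta_{\max})^{-\theta}.$$

## 4 Conclusions

With sub-Weibull covariates, the MLE of a count regression remains optimal even when the Fisher information is infinite. Its squared error is the effective noise level $\tau$. When $p\tau\to0$, the variance of each contrast is given by the effective information $J$.

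Three questions are left open. We assume that $k$ is known, and Remark 4 suggests that adapting to an unknown $k$ is delicate near the Poisson model. Theorem 1 has a polynomial failure probability, and an exponential version would be useful. Finally, we identify the exact constant only as $p/n\to0$. At a fixed ratio, we expect corrections of the kind found by Sur and Candès (2019).

## 5 Appendix

Constants $c,C$ depend only on the constants in the assumptions. The matrix $(\sqrt{w_iw_j}\,h_{ij})$ is an orthogonal projection of rank $p$, so
$$\sum_jw_jh_{ij}^2=h_i,\qquad\sum_iw_ih_i=p,\qquad w_ih_i\le1,\qquad h_{ij}^2\le h_ih_j.\tag{7}$$
Put $\alpha_i=w_i/k\in[0,1)$, so that $w_iV_i=w_i+\alpha_ir_i$. Since $0\le d\log w/d\log\mu\le1$, we have
$$|\log w_i(\beta)-\log w_i|\le|X_i^\top(\beta-\beta^*)|.\tag{8}$$

### 5.1 Proof of Lemma 1

The Poisson case is immediate, so let $k<\infty$ and drop the index. Up to a constant, $\ell(z)=-Yz+(Y+k)\log(1-\alpha+\alpha e^z)$. Differentiation gives (a).

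For (b), put $y=(e^{s(1-\alpha)}-1)/(1-\alpha)$. The moment generating function of $Y$ gives
$$\log\mathrm Ee^{sr}=w(y-s)+k\{-\log(1-\alpha y)-\alpha y\}.$$
For $|s|\le1/4$ we have $|y-s|\le0.6|s|^2$ and $|y|\le1.14|s|$. The second term is therefore at most $k\alpha^2|y|^2\le1.3w|s|^2$ in modulus. Cauchy's estimate then bounds the cumulants.

For (c), let $G$ be gamma distributed with shape $k$ and mean one, and let $Y$ be Poisson$(\mu G)$ given $G$. Then $V=(Y+k)/(\mu+k)=\mathrm E[G\mid Y]$. Jensen's inequality gives $\mathrm EV^8\le\mathrm EG^8$ and $\mathrm Ee^{-sV}\le(1+s/k)^{-k}$ for $s\ge0$. Hence $\mathrm P(V\le v)\le(ve^{1-v})^k$ for $v<1$. Both tail bounds follow, because $w\le k$. ∎

### 5.2 The gradient at the linear approximation

Let $\mathcal L(\delta)=\sum_i\ell_i(X_i^\top\delta)$, which is minimized at $\hat\beta-\beta^*$. Put $\delta_0=H^{-1}S$ and $z_i=X_i^\top\delta_0$.

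**Lemma 2.** *Fix the design, and suppose that $k\ge\kappa$ and $h\le2^{-12}$. Then $\|z_i\|_m\le C_m\sqrt{h_i}$ for every $m$, and*
$$\nabla\mathcal L(\delta_0)=\sum_iw_ie_iX_i$$
*for random variables $e_i$ with $\|e_i\|_4^2\le Ch_ih$.*

*Proof.* Rows with $X_i=0$ may be ignored. We have $z_i=\sum_jh_{ij}r_j$. By (7), the coefficients $c_j=h_{ij}/\sqrt{h_i}$ satisfy $|c_j|\le1$ and $\sum_jw_jc_j^2=1$. Lemma 1(b) gives
$$\mathrm E\exp\{|z_i|/(4\sqrt{h_i})\}\le2e^{1/8}.$$
This proves the first claim, and also $\mathrm Ee^{16|z_i|}\le C$.

By Lemma 1(a),
$$\ell_i'(z_i)=-r_i+w_iz_i+\alpha_ir_iz_i+w_iV_i\nu_i,\qquad|\nu_i|\le z_i^2e^{|z_i|}.$$
Now $\sum_i(-r_i+w_iz_i)X_i=0$. Also, every vector $g$ equals $\sum_iw_i(X_i^\top H^{-1}g)X_i$. Applying this to $g=\sum_j\alpha_j(r_jz_j-w_jh_j)X_j$, we get the representation with
$$e_i=V_i\nu_i+\alpha_ih_i+Q_i,\qquad Q_i=\sum_jh_{ij}\alpha_j(r_jz_j-w_jh_j).$$
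By Hölder's inequality, the first two terms have $L^4$ norm at most $Ch_i\le C\sqrt{h_ih}$. It remains to bound the centered quadratic form $Q_i$.

Its diagonal part is $\sum_j\xi_j$, with independent centered terms $\xi_j=h_{ij}\alpha_jh_j(r_j^2-w_j)$. The cumulant bounds give $\mathrm Er_j^{2m}\le C_m(w_j+w_j^m)$. So, by (7),
$$\mathrm E\xi_j^2\le Ch_{ij}^2h_j^2(w_j+w_j^2)\le Cw_jh_{ij}^2\,h,$$
$$\mathrm E\xi_j^4\le Ch_{ij}^4h_j^4(w_j+w_j^4)\le Cw_jh_{ij}^2\,h_ih^2 .$$
Therefore $\mathrm E(\sum_j\xi_j)^4\le3(\sum_j\mathrm E\xi_j^2)^2+\sum_j\mathrm E\xi_j^4\le Ch_i^2h^2$.

For the off-diagonal part we use decoupling (Vershynin, 2018, Theorem 6.1.1). It states that $\mathrm EF(r^\top Mr)\le\mathrm EF(4r^\top Mr')$ when $F$ is convex, $M$ has zero diagonal, $r$ has independent centered coordinates, and $r'$ is an independent copy. Put $z_j'=\sum_{l\ne j}h_{jl}r_l'$, so that $\|z_j'\|_4^2\le Ch$ as above. Conditioning on $r'$ and using the fourth cumulant bound, we obtain
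$$\mathrm E\Big(\sum_jh_{ij}\alpha_jz_j'r_j\Big)^4\le3\,\mathrm E\Big(\sum_jw_jh_{ij}^2z_j'^2\Big)^2+C\sum_jw_jh_{ij}^4\,\mathrm Ez_j'^4\le Ch_i^2h^2 .\qquad∎$$

### 5.3 Proof of Theorem 1

Note that (2) implies $k\ge\kappa$. Let $\rho(\zeta)=e^{-|\zeta|}+|\zeta|-1$, which is at least $\frac13\min(\zeta^2,|\zeta|)$. For $\Delta\in\mathbb R^p$ put $\zeta_i=X_i^\top\Delta$. Integrating $|\ell_i'''|\le\ell_i''$, as in Bach (2010), gives
$$\mathcal L(\delta_0+\Delta)-\mathcal L(\delta_0)\ge\sum_iw_ie_i\zeta_i+D(\Delta),\qquad D(\Delta)=\sum_iw_iV_ie^{-|z_i|}\rho(\zeta_i).\tag{9}$$

*Step 1: the linear term.* Call the row $i$ good if $V_i\ge1/2$, $|z_i|\le1/2$ and $|e_i|\le1/24$, and bad otherwise. For a good row, considering $|\zeta_i|\le1$ and $|\zeta_i|>1$ separately gives
$$w_i|e_i\zeta_i|\le\tfrac18w_i\rho(\zeta_i)+6w_ie_i^2\le\tfrac12w_iV_ie^{-|z_i|}\rho(\zeta_i)+6w_ie_i^2 .$$
For the bad rows we use the Cauchy–Schwarz inequality and (2). Thus the right side of (9) is at least
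$$\tfrac12D(\Delta)-6U_1-\sqrt{KnU_2}\,\|\Delta\|,\qquad U_1=\sum_iw_ie_i^2,\quad U_2=\sum_{i\text{ bad}}w_i^2e_i^2.\tag{10}$$

Lemma 2 and (7) give $\mathrm EU_1\le Cph$. The sum $U_2$ has an extra factor $w_i$, but a row of large weight is rarely bad. Indeed, by Lemmas 1(c) and 2 and Markov's inequality,
$$w_i^2\,\mathrm P(i\text{ bad})\le C+Cw_i^2h_i^2\le C .$$
Hence $\mathrm EU_2\le\sum_iw_i^2\|e_i\|_4^2\,\mathrm P(i\text{ bad})^{1/2}\le Cph$. So $U_1,U_2\le tph$ with probability at least $1-C/t$.

*Step 2: the curvature.* Choose $v_0>0$ with $(ev_0)^\kappa\le\kappa/8$. By Lemma 1(c) and Hoeffding's inequality, at most $\kappa n/4$ rows have $V_i<v_0$, with probability at least $1-e^{-cn}$.

The expected number of rows with $w_i\ge\kappa$ and $|z_i|>1$ is at most $\kappa^{-1}\sum_iw_i\mathrm Ez_i^4\le Cph$. This number exceeds $\kappa n/4$ with probability at most $Cph/n\le C/t$.

After removing both sets of rows, (2) leaves at least $\kappa n/2$ rows for every direction. Therefore $D(\Delta)\ge cn\|\Delta\|^2$ for all $\|\Delta\|\le1$.

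*Step 3.* On these events, (10) is positive on the sphere $\|\Delta\|^2=C_1tph/n$ if $C_1$ is large. The radius is at most one by the restriction on $t$. Since $\mathcal L$ is strictly convex, it has a unique minimizer, and this lies inside the sphere centered at $\delta_0$. ∎

### 5.4 Proof of Proposition 1

For independent centered $\eta_j$ and $m\ge2$, symmetrization and Khinchin's inequality give
$$\Big\|\sum_jv_j\eta_j\Big\|_m\le C\sqrt m\,\|v\|\max_j\|\eta_j\|_m.\tag{11}$$
The assumptions give $\|Z_j\|_m\le Cm^{1/\theta}$. Decoupling and (11) then show that $\|X^\top MX-\operatorname{tr}M\|_m\le Cm^{1+2/\theta}\|M\|_F$. This is (C.1) with a smaller index.

Put $y=p/n=\mathrm E\pi$. If $\|\xi\|_m\le Cm^C$ for all $m\ge2$, truncation at a power of $L$ gives, for large $n$,
$$\mathrm E[\omega(1+\xi^2)]\le L^{C}\,\mathrm E\omega+y^4.\tag{12}$$
Write $X^\top\beta^*=\beta_0+T$, where $T=\sum_{j\ge1}\beta_jZ_j$ and $\beta_0$ is bounded.

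*Step 1: $\mathrm E\omega\ge yL^{-C}$.* If $\mathrm E[\pi1\{\pi\le1/2\}]\ge y/2$, then $\mathrm E\omega\ge y/4$. Suppose instead that $\mathrm E[\pi1\{\pi>1/2\}]>y/2$. On $\{\pi>1/2\}$ we have $T\ge\log(1/\tau)-\beta_0$, which tends to infinity. On $\{T<0\}$ we have $|T|\pi\le\tau e^{\beta_0}|T|e^{T}\le Cy$, by (4). Hence $\mathrm E[T\pi]\ge y$ for large $n$.

Let $s(x)=e^{\Psi(x)}\int_x^\infty ve^{-\Psi(v)}dv$. The zero mean and the lower bound on $x\Psi'(x)$ give $0\le s(x)\le C(1+x^2)$. Since $0\le\partial\pi/\partial T\le\omega$, integration by parts and (12) yield
$$y\le\mathrm E[T\pi]=\mathrm E\Big[\frac{\partial\pi}{\partial T}\sum_{j\ge1}\beta_j^2s(Z_j)\Big]\le L^{C}(\mathrm E\omega+y^4).$$
This proves the claim, and from now on the term $y^4$ in (12) can be absorbed.

*Step 2: all directions.* Write $X^\top u=u_0+u_1v^\top Z$, where $\|v\|=1$, $u_1\ge0$ and $u_0^2+u_1^2=1$. Put $\xi=\sum_jv_j\Psi'(Z_j)$. Its terms are centered, so (11) and (12) apply to it. Also $|\partial_v\omega|\le\|\beta^*\|\,\omega$. Integration by parts in the direction $v$ and the Cauchy–Schwarz inequality give
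$$u_1\mathrm E\omega=\mathrm E\big[X^\top u\,(\omega\xi-\partial_v\omega)\big]\le L^C\,\big(\mathrm E[\omega(X^\top u)^2]\big)^{1/2}(\mathrm E\omega)^{1/2}.$$
So $u_1^2\mathrm E\omega\le L^{C}\mathrm E[\omega(X^\top u)^2]$. By (12) for $v^\top Z$, we also have
$$u_0^2\,\mathrm E\omega\le2\,\mathrm E[\omega(X^\top u)^2]+L^Cu_1^2\,\mathrm E\omega .$$
Combining the two bounds with Step 1 gives (C.3). ∎

### 5.5 Proof of Proposition 2

In this proof only, multiply $w_i$, $H$ and $J$ by $\tau$. With $\varphi(x)=x/(1+x)$, we then have
$$\pi_i=\varphi(w_i),\qquad\omega_i=\frac{w_i}{(1+w_i)^2},\qquad n\mathrm E\pi=p,\qquad J=n\mathrm E[\pi XX^\top].$$
Set
$$\Lambda=(\log n)^{a+1+2/\theta},\qquad\varepsilon=\Lambda^{-2},\qquad\lambda=\Lambda^8,\qquad d=\kappa pL^{-a}.$$
Then $p\ge\Lambda^{20}$, and $d\ge p/\Lambda$ for large $n$.

Call an event *overwhelming* if its complement has probability smaller than every power of $1/n$. Such complements can be neglected in the expectation of a variable whose second moment is polynomially bounded. By (C.1), for any $M$ independent of $X$, the event
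$$|X^\top MX-\operatorname{tr}M|\le\Lambda\|M\|_F\tag{13}$$
is overwhelming. Use this with $M=I$ in the trace of (C.3), and with $M=uu^\top$ in the definition of $J$. We obtain
$$N:=n\mathrm E\omega\ge d/3,\qquad dI\preceq J\preceq3\Lambda pI.\tag{14}$$

Let $R=(H+\lambda I)^{-1}$, and let $R_i$ be the same matrix with the row $i$ left out. Put $q_i=X_i^\top R_iX_i$ and $t=\operatorname{tr}R$. The Sherman–Morrison formula gives
$$RX_i=\frac{R_iX_i}{1+w_iq_i},\qquad p-\lambda t=\operatorname{tr}(HR)=\sum_i\varphi(w_iq_i).\tag{15}$$

*Step 1: the regularized trace.* The matrix $R_i-R$ is positive semidefinite and has rank at most one, so $0\le\operatorname{tr}R_i-t\le1/\lambda$. Also $\|R_i\|_F^2\le\operatorname{tr}R_i/\lambda$. By (13), it is overwhelming that
$$|q_i-\operatorname{tr}R_i|\le\Lambda^{-3}(\operatorname{tr}R_i)^{1/2}\quad\text{for all }i.$$

Direct subtraction shows that, for every $\epsilon\in(0,1)$,
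$$n\mathrm E\varphi((1+\epsilon)w_1)\ge p+\epsilon N/2,\qquad n\mathrm E\varphi((1-\epsilon)w_1)\le p-\epsilon N .\tag{16}$$
By Bernstein's inequality, it is overwhelming that the two sums $\sum_i\varphi((1\pm\varepsilon)w_i)$ are within $\Lambda\sqrt p$ of their means. Note that $\varepsilon N/2\ge p/(6\Lambda^3)>\Lambda\sqrt p+\lambda$.

If $t\ge1+2\varepsilon$, then all $q_i\ge1+\varepsilon$, and the sum in (15) exceeds $p$. If $t\le1-2\varepsilon$, then all $q_i\le1-\varepsilon$, and the sum is below $p-\lambda$. Both cases contradict (15). Hence it is overwhelming that
$$|t-1|\le2\varepsilon,\qquad\max_i|q_i-1|\le3\varepsilon.\tag{17}$$

*Step 2: removing the regularization.* On (17), for every $u$,
$$u^\top Ru\ge u^\top RHRu=\sum_i\frac{w_i(X_i^\top R_iu)^2}{(1+w_iq_i)^2}\ge\frac14\sum_i\omega_i(X_i^\top R_iu)^2 .$$
The pair $(X_i,w_i)$ is independent of $R_i$. For deterministic $u$, taking expectations and using (C.3) gives
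$$d\,\mathrm E\|R_1u\|^2\le4\,\mathrm E[u^\top Ru]+n^{-10}\|u\|^2.\tag{18}$$
Sum over an orthonormal basis. Since $\mathrm Et\to1$ and $R\preceq R_1$, we get $\mathrm E\|R\|_F^2\le5/d$ for large $n$. Thus $\lambda\|R\|=O_P(\Lambda^{-3/2})$.

So $H$ is invertible with probability tending to one, and
$$R\preceq H^{-1}\preceq(1-\lambda\|R\|)^{-1}R=(1+o_P(1))R .$$
Together with (17) and $X_i^\top RX_i\le q_i$, this proves the first three assertions after the scaling is undone.

*Step 3: a fixed direction.* Normalize $u$ so that $u^\top J^{-1}u=1$, and put $v=J^{-1}u$. Then $v^\top Jv=1$, $\|v\|^2\le1/d$ and $\|u\|^2\le n$. Let
$$f=u^\top Ru,\qquad f_i=u^\top R_iu\ge f,\qquad\Xi=\sum_i\pi_i(X_i^\top R_iu)^2 .$$
By (14) and (18), $\mathrm E\Xi\le\|J\|\,\mathrm E\|R_1u\|^2\le C\Lambda^2(1+\mathrm Ef)$. By (15),
$$1=v^\top(H+\lambda I)Ru=\lambda v^\top Ru+\sum_i\frac{w_i}{1+w_iq_i}(v^\top X_i)(X_i^\top R_iu).$$
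The first term on the right is at most $(\lambda f/d)^{1/2}$ in absolute value.

On (17), $|w_i/(1+w_iq_i)-\pi_i|\le4\varepsilon\pi_i$. Replacing these coefficients by $\pi_i$ therefore changes the expectation by at most $4\varepsilon(\mathrm E\Xi)^{1/2}+o(1)$. After the replacement, the sum has expectation $v^\top J\,\mathrm E[R_1]u=\mathrm Ef_1$. Hence
$$|\mathrm Ef_1-1|\le o(1)\,(1+\mathrm Ef_1)^{1/2},$$
and so $\mathrm Ef_1\to1$.

On (17), $f_i-f\le2\pi_i(X_i^\top R_iu)^2$. So $\sum_i\mathrm E(f_i-f)\le C\Lambda^2$, and $\mathrm Ef\to1$. By (13), it is overwhelming that $(X_i^\top R_iu)^2\le2\Lambda\|R_iu\|^2\le2\Lambda f_i/\lambda$. Then
$$(\sqrt{f_i}-\sqrt f)^2\le(f_i-f)^2/f_i\le(4\Lambda/\lambda)(f_i-f).$$
The Efron–Stein inequality gives $\operatorname{Var}\sqrt f\le C\Lambda^3/\lambda+o(1)\to0$. Thus $f\to1$ in probability, and Step 2 allows us to replace $R$ by $H^{-1}$. ∎

### 5.6 Proofs of Theorem 2 and Corollary 1

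We use the following case of Theorem 1 of Tikhomirov (2018). Let $X$ be isotropic, with $\sup_{\|u\|=1}\|X^\top u\|_q\le K$ for some $q>4$, and let $n\ge2p$. Then, with probability at least $1-1/p$,
$$\Big\|\frac1n\sum_iX_iX_i^\top-I\Big\|\le C_{q,K}\Big(\frac{\max_i\|X_i\|^2}n+\sqrt{\frac pn}\Big).\tag{19}$$
Centering is not needed, since $X$ can be multiplied by an independent random sign.

In both settings $\max_i\|X_i\|^2=o_P(n)$; for Theorem 2 this follows from (13). So the first part of (2) holds with probability tending to one. The second part follows from (C.2) and the Vapnik–Chervonenkis uniform law of large numbers, because the sets $\{(x,w):|x^\top u|\ge\kappa,\ w\ge\kappa\}$ form a class of VC dimension $O(p)$. Theorem 1 therefore gives
$$\|\hat\beta-\beta^*-H^{-1}S\|^2=O_P(ph/n).\tag{20}$$

Next fix the design, let the true parameter be any $\beta$, and put $\Sigma_\beta=H^{-1}H(\beta)H^{-1}$. The variable $\|H^{-1}S(\beta)\|^2$ has mean $\operatorname{tr}\Sigma_\beta$. By the fourth cumulant bound, its variance is at most
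$$2\|\Sigma_\beta\|_F^2+C\sum_iw_i(\beta)\|H^{-1}X_i\|^4\le\big(2\|\Sigma_\beta\|+Ch\|H^{-1}\|\big)\operatorname{tr}\Sigma_\beta.\tag{21}$$

For Theorem 2, take $\beta=\beta^*$, so that $\Sigma_\beta=H^{-1}$. Proposition 2 gives $\|H^{-1}\|=o_P(\tau)$, and (21) gives $\|H^{-1}S\|^2/\tau\to1$ in probability. The remainder (20) is $O_P(\tau p/n)=o_P(\tau)$.

For Corollary 1, put $\mathcal I=\mathrm E[WXX^\top]$, so that $2\kappa^4I\preceq\mathcal I\preceq kI$. Applying (19) to $\sqrt W\,\mathcal I^{-1/2}X$ gives $\|H/n-\mathcal I\|=o_P(1)$. Hence $h=o_P(1)$, $\|H^{-1}\|=O_P(1/n)$, and $\operatorname{tr}H^{-1}=(1+o_P(1))\operatorname{tr}(n\mathcal I)^{-1}$, which is of order $p/n$. The claim follows from (20) and (21). ∎

### 5.7 Proof of Theorem 3

Put $s=\tau L^{a+1}$. By (4), $s\le\sqrt{p/n}$ for large $n$.

*The lower bound.* We insert a cutoff into the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $\beta=\beta^*+\eta$, where $\eta\sim N(0,\gamma^{-1}I)$ and $\gamma=2p/s$. This prior gives mass $1-o(1)$ to $\mathcal B$.

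The law of the design does not depend on $\beta$. By Proposition 2 and (13), we may condition on a design in a set of probability $1-o(1)$ on which, uniformly,
$$\operatorname{tr}H^{-1}\sim\tau,\quad\|H^{-1}\|=o(\tau),\quad\gamma\|H^{-1}\|_F^2=o(\tau),\quad h\le1,\quad\max_i\|X_i\|^2\le2p .$$
The expectations below are over $\beta$ and the responses.

Each $X_i^\top\eta$ is centered Gaussian with variance at most $s$. So (8) gives $\mathrm E|w_i(\beta)-w_i|\le C\sqrt s\,w_i$. The nuclear norm of $\Sigma_\beta-H^{-1}$ is at most $\sum_i|w_i(\beta)-w_i|\,\|H^{-1}X_i\|^2$, and this has mean $o(\tau)$. By (21), $\|H^{-1}S(\beta)\|^2/\tau\to1$ in probability, and its mean tends to one.

The gradient in $\beta$ of the joint log-density is $U=S(\beta)-\gamma\eta$. Since $\mathrm E\|\gamma H^{-1}\eta\|^2=\gamma\|H^{-1}\|_F^2=o(\tau)$, we conclude that
$$\|H^{-1}U\|/\sqrt\tau\longrightarrow1\quad\text{in }L^1.\tag{22}$$

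Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1-\varepsilon]$ and zero on $[1-\varepsilon/2,\infty)$. Put $e=\tilde\beta-\beta$, and evaluate $\chi$ and $\chi'$ at $\|e\|^2/\tau$. For fixed data, the vector field $\beta\mapsto\chi H^{-1}e$ is smooth and compactly supported. Integration by parts in $\beta$ gives
$$\mathrm E[\chi\,e^\top H^{-1}U]=\operatorname{tr}H^{-1}\,\mathrm E\chi+\frac2\tau\,\mathrm E[\chi'\,e^\top H^{-1}e]=\tau\,(\mathrm E\chi+o(1)).$$
By (22), the left side is at most $\tau\sqrt{1-\varepsilon/2}\,(\mathrm E\chi+o(1))$. Hence $\mathrm E\chi\to0$. So the Bayes probability of $\|e\|^2\le(1-\varepsilon)\tau$ tends to zero, which proves (5).

*The upper bound.* Take any sequence $\beta_n\in\mathcal B$, and let $\Omega=\{|X^\top(\beta_n-\beta^*)|\le s^{1/4}\}$. By (C.1), $\mathrm P(\Omega^c)\le C\exp(-cs^{-\theta/4})$, which is smaller than every power of $p/n$. On $\Omega$, (8) shows that $W(\beta_n)/W\to1$ uniformly.

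By (14), $\mathrm P(\Omega^c)=o(N/n)$. So (16), with $\epsilon$ fixed and arbitrarily small, gives $\tau(\beta_n)/\tau\to1$. It follows that $\omega(\beta_n)/\omega\to1$ uniformly on $\Omega$. Moreover, $\mathrm E[(X^\top u)^21_{\Omega^c}]\le C\,\mathrm P(\Omega^c)^{1/2}$ for unit $u$. Thus (C.2) and (C.3) hold at $\beta_n$ with $\kappa/2$ in place of $\kappa$. Theorem 2, applied along $\beta_n$, gives (6). ∎

### 5.8 Proofs of Corollaries 2 and 3

Proposition 1 applies in both cases. Condition (C.2) holds by the boundedness of $\beta^*$ in the first case and by symmetry in the second. We use $\frac12\min(x,1)\le\varphi(x)\le\min(x,1)$, where $\varphi(x)=x/(1+x)$.

*Corollary 2.* If $\theta>1$, then $W$ has a fixed integrable law, and Remark 4 applies. Let $\theta\le1$, and let $T=\sum_{j\ge1}\beta_jZ_j$ as before. As $x\to\infty$,
$$\log\mathrm P(T>x)\sim-\big(x/(\sigma\beta_{\max})\big)^\theta .$$
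The lower bound comes from one large coordinate. The upper bound follows from Markov's inequality and $|T/\beta_{\max}|^\theta\le\sum_{j:\beta_j\ne0}|Z_j|^\theta$. Now
$$\mathrm E\min(e^{T-q},1)=\int_{-\infty}^qe^{x-q}\,\mathrm P(T>x)\,dx .$$
As $q\to\infty$, the negative logarithm of this integral is asymptotic to $(q/(\sigma\beta_{\max}))^\theta$ if $\theta<1$, and to $q/\max(1,\sigma\beta_{\max})$ if $\theta=1$. At $q=\log(1/\tau)-\beta_0$ it equals $L+O(1)$, by (3). Solving for $\tau$ gives the result.

*Corollary 3.* We have $\mathrm E[WXX^\top]=e^{B^2/2}(I+\beta^*\beta^{*\top})$. So the right side of (1) is asymptotic to $\tau_F=(p/n)e^{-B^2/2}$. Let $G$ be standard normal. After a Gaussian shift, (3) says that $x=\tau/\tau_F$ solves
$$\mathrm E\,\frac{x}{1+x\exp(-L+B^2/2+BG)}=1 .$$
The left side increases with $x$. Hence $x\to1$ if and only if $-L+B^2/2+BG\to-\infty$ in probability. Since $B\ge1$, this is the stated condition.

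For $0<q<B^2$ we have
$$\mathrm P(G>q/B)\le\mathrm E\min(e^{BG-q},1)\le e^{-q^2/(2B^2)},$$
where the upper bound uses $\min(x,1)\le x^{q/B^2}$. If $B^2=2\gamma^2L$ with $\gamma>1$, take $q=(2\gamma\pm\epsilon)L$ with $\epsilon$ small. This gives $\log(1/\tau)\sim2\gamma L$. ∎

### 5.9 Proof of Theorem 4

By Proposition 2, $ph\to0$ in probability. So we may condition on designs with $ph\to0$. Write $\|x\|_H^2=x^\top Hx$. By (7),
$$\mathrm E\big\|H^{-1/2}\nabla^2\mathcal L(0)H^{-1/2}-I\big\|_F^2=\sum_i\alpha_i^2w_ih_i^2\le ph\to0 .$$
Also $\mathrm E\|\delta_0\|_H^2=p$. On the ellipsoid $\|\delta-\delta_0\|_H\le1$ we therefore have
$$\max_i|X_i^\top\delta|\le\sqrt h\,(\|\delta_0\|_H+1)=o_P(1).$$
By Lemma 1(a) and (8), both $\nabla^2\mathcal L(\delta)$ and $H(\beta^*+\delta)$ lie between $(1-o_P(1))H$ and $(1+o_P(1))H$ on this ellipsoid.

By Lemma 2,
$$\|H^{-1/2}\nabla\mathcal L(\delta_0)\|^2\le\sum_iw_ie_i^2=O_P(ph)=o_P(1).$$
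Convexity now gives $\|\hat\beta-\beta^*-\delta_0\|_H=o_P(1)$. Consequently,
$$\frac{u^\top(\hat\beta-\beta^*)}{\sqrt{u^\top H^{-1}u}}=\sum_ic_ir_i+o_P(1),\qquad c_i=\frac{u^\top H^{-1}X_i}{\sqrt{u^\top H^{-1}u}} .$$
Here $\sum_iw_ic_i^2=1$ and $|c_i|\le\sqrt h$. By Lemma 1(b), the cumulant of order $m\ge3$ of the sum is $O(h^{(m-2)/2})$. So the sum converges in distribution to $N(0,1)$. Finally, $H$ can be replaced by $H(\hat\beta)$ by the comparison above, and by $J$ by Proposition 2. ∎
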